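\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\var}{var}

\title{\bf Distribution-free random features:\\
A sharp characterization and the limits of fixed kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
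Kernel and random feature methods fix a representation without knowing the
covariate distribution. For an arbitrary bounded function class, we determine
the smallest squared error that $m$ such features can guarantee under all
distributions, up to universal constants in the error and in $m$. It is
attained by $O(m)$ independent sample paths of a single Gaussian process. The
same quantity determines the best distribution-free risk of kernel ridge
regression, up to the square root of a logarithm. For squared loss, it follows
that the distribution-free and distribution-dependent probabilistic dimension
complexities of Kamath, Montasser and Srebro can be infinitely far apart, and
that a binary class has finite distribution-free complexity if and only if it
can be embedded with a margin. For two-layer ReLU networks in dimension
$d\geq4$, the best fixed kernel has risk $n^{-2/(d+1)}$ up to a logarithmic
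factor, whereas a kernel adapted to the distribution achieves $n^{-3/(d+3)}$.
\end{abstract}

\section{Introduction}

A linear method for regression starts from a feature map $\phi:\X\to\R^m$ and
predicts with a function of the form $x\mapsto\ip{\xi}{\phi(x)}$. In kernel
methods and their random feature approximations~\cite{RR07,Bach17}, the
representation is chosen before any data arrive. It can reflect prior knowledge
about the class $\cH$ of possible targets, but it cannot depend on the
distribution $P$ of the covariates. A basic problem in learning theory is to
determine which classes admit such a representation, and in what dimension.

Early work on this problem required every target to be represented
exactly~\cite{BES02,LMSS07}. Kamath, Montasser and Srebro~\cite{KMS20} observed
that learning needs only an approximate representation, which may also be
random. They defined the \emph{probabilistic dimension complexity} of a class in
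two versions. In the distribution-free version, one random feature map must
serve every $P$; in the distribution-dependent version, the map may be tailored
to $P$. They bounded the first from above by the squared margin complexity,
using random projections. They showed that the second is a lower bound on the
sample complexity of linear and kernel learning, and estimated it by a spectral
argument. The standard lower bounds separating neural networks from kernels also
fix a distribution in advance~\cite{Barron93,YS19,WL22,SX24}, and so they
concern only the second version.

These results leave the distribution-free quantity undetermined, although it is
the one that describes how random features are used. Can it be much larger than
the distribution-dependent quantity for the worst $P$? Can it be much smaller
than the margin bound, given that the weights $\xi$ are unrestricted? And does it
govern the actual risk of a kernel method?

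In this paper, we answer these questions for squared loss. We show that $m$
features can achieve error $\eps$ under all distributions exactly when, up to
constant factors, the matrix $(h(x))_{h\in\cH,x\in\X}$ is the sum of a matrix of
rank $m$, a matrix of factorization norm $\sqrt{m\eps}$, and a matrix with
entries of size $\sqrt\eps$. No constant depends on the size of $\cH$ or $\X$.
We then show that the same criterion governs kernel ridge regression with noisy
responses, and we compute sharp rates for thresholds and for two-layer networks.
Ignorance of $P$ can change the exponent of the rate, and it can rule out
convergence altogether.

Section~\ref{sec:background} gives the definitions and two running examples.
Section~\ref{sec:main} states the main theorems, derives their consequences, and
compares them with earlier bounds. The theorems are proved in
Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} lists some remaining
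questions. The calculations for the examples appear in the appendix.

\section{Problem formulation and background}\label{sec:background}

Throughout, $\X$ is an arbitrary set and $\cH$ is a class of functions from $\X$
to $[-1,1]$. To avoid questions of measurability, $P$ ranges over finitely
supported distributions on $\X$. We write $\|f\|_P^2=\sum_xP(x)f(x)^2$. The
letter $c$ denotes a positive universal constant whose value may change.

\subsection{Oblivious and adapted approximation}

An $m$-dimensional \emph{random feature map} is a family $(\phi(x))_{x\in\X}$ of
random vectors in $\R^m$ on a common probability space. Its coordinates need not
be independent or bounded. Define
\[
\err(\phi;P,h):=\E\inf_{\xi\in\R^m}\|h-\ip{\xi}{\phi}\|_P^2,
\qquad
\err(\phi):=\sup_P\,\sup_{h\in\cH}\,\err(\phi;P,h).
\]
The \emph{oblivious} and \emph{adapted} errors of the class are
\begin{equation}\label{eq:widths}
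\omega_m:=\inf_\phi\,\sup_P\,\sup_{h\in\cH}\err(\phi;P,h)
\quad\text{and}\quad
\nu_m:=\sup_P\,\inf_\phi\,\sup_{h\in\cH}\err(\phi;P,h),
\end{equation}
so that $\nu_m\leq\omega_m\leq1$. Apart from the normalization of the loss, the
two complexities of~\cite{KMS20} are the inverses of these sequences, with the
distribution-dependent one evaluated at the worst $P$.

\subsection{Kernel ridge regression and Gaussian features}

Let $\K$ be a positive semidefinite kernel on $\X$, not necessarily bounded, with
Hilbert norm $\|\cdot\|_\K$. By \emph{$m$ Gaussian features of $\K$} we mean the
map whose coordinates are $m$ independent centered Gaussian processes with
covariance $\K$.

Suppose that we observe $y_i=h(x_i)+\eta_i$ for $i=1,\dots,n$, where the $x_i$
are i.i.d.\ from $P$ and the $\eta_i$ are independent standard Gaussian
variables. For $\lambda>0$, the kernel ridge regression (KRR) estimate and its
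risk are
\[
\widehat f:=\arg\min_f\Big\{\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_\K^2\Big\},
\qquad
\Risk_n(\K,\lambda;P,h):=\E\|\widehat f-h\|_P^2 .
\]
The best risk that can be guaranteed without knowledge of $P$ is
\[
\kappa_n:=\inf_{\K,\lambda}\,\sup_P\,\sup_{h\in\cH}\,\Risk_n(\K,\lambda;P,h).
\]
Here the kernel may depend on both $\cH$ and $n$. By convexity, none of
$\omega_m$, $\nu_m$ and $\kappa_n$ changes when $\cH$ is replaced by its
absolutely convex hull.

\subsection{Factorization norms and examples}

We identify the class with the matrix $M(h,x):=h(x)$. For any matrix $N$ indexed
by $\cH\times\X$, let $\|N\|_\infty$ be the supremum of its absolute entries, and
let
\[
\gamma_2(N):=\inf\Big\{\sup_h\|u_h\|\cdot\sup_x\|v_x\|\;:\;
N(h,x)=\ip{u_h}{v_x}\Big\},
\]
where the vectors lie in a Hilbert space. We use some standard
facts~\cite{LMSS07,LSS08}. The functional $\gamma_2$ is a norm, dominates
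$\|\cdot\|_\infty$, and is submultiplicative under entrywise products. By
compactness of the set of Gram matrices with bounded diagonal, the infimum is
attained and equals the supremum of $\gamma_2$ over finite submatrices. The
factors can be taken in dimension $\rank N$. For a finite matrix and probability
vectors $p,q$, let $s_j(N;p,q)$ be the $j$th largest singular value of
$\diag(q)^{1/2}N\diag(p)^{1/2}$. Then
\begin{equation}\label{eq:tracenorm}
\gamma_2(N)=\max_{p,q}\sum_js_j(N;p,q)\leq\sqrt{\rank N}\,\|N\|_\infty .
\end{equation}
The \emph{margin complexity} $\mc(\cH)$ of a $\{-1,1\}$-valued class is the
infimum of $\gamma_2(N)$ over matrices with $h(x)N(h,x)\geq1$ for all $(h,x)$.

\begin{example}[Thresholds]\label{ex:thr}
Let $\X=\{1,\dots,D\}$, and let $\cH$ consist of the functions
$x\mapsto\mathbf 1\{x>j\}$ for $j=1,\dots,D$. This class has VC dimension one.
\end{example}

\begin{example}[Two-layer networks]\label{ex:relu}
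Let $\X$ be the unit ball of $\R^d$. For an integer $k\geq0$, let $\cH$ consist
of the neurons $x\mapsto2^{-k}(\ip{w}{x}-b)_+^k$ with $\|w\|=1$ and $|b|\leq1$.
The case $k=0$ gives indicators of open halfspaces, and $k=1$ gives the ReLU. The
absolutely convex hull consists of two-layer networks of any width whose output
weights have $\ell_1$-norm at most one.
\end{example}

\section{Main results and their consequences}\label{sec:main}

We first characterize the oblivious error, then relate it to the risk of KRR, and
finally evaluate both in the examples.

\subsection{A characterization of the oblivious error}

Consider the deterministic quantity
\[
\Gamma_m:=\inf\Big\{\frac{\gamma_2(R)^2}{m}+\|E\|_\infty^2\;:\;
M=L+R+E,\ \rank L\leq m\Big\}.
\]

\begin{theorem}[Characterization]\label{thm:char}
For every class $\cH$ and every $m\geq1$, the following hold.
\begin{enumerate}
\item[(a)] If $M=L+R+E$ with $\rank L\leq m$, then there is a kernel whose $2m+1$
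Gaussian features satisfy $\err(\phi)\leq3\gamma_2(R)^2/m+\|E\|_\infty^2$.
\item[(b)] There is a decomposition $M=L+R+E$ with
\begin{equation}\label{eq:decomp}
\begin{gathered}
\rank L\leq6m,\qquad\gamma_2(R)\leq6\sqrt{m\omega_m},\qquad
\|E\|_\infty\leq\sqrt{\omega_m},\\
\gamma_2(L+R)\leq(1+\sqrt{\omega_m})\sqrt m .
\end{gathered}
\end{equation}
\end{enumerate}
In particular, $\omega_{2m+1}\leq3\Gamma_m$ and $\Gamma_{6m}\leq7\omega_m$.
\end{theorem}

Together, the two parts show that $12m+1$ Gaussian features of a single kernel
have error at most $19\,\omega_m$. Thus dependent, structured or heavy-tailed
features can improve on independent Gaussian ones by constant factors only.

\paragraph{Proof intuition:}
The main task is part (b). A separation argument replaces the feature map by a
random matrix of rank $m$ that is close to $M$ in mean square at every entry. The
mean of this matrix usually has full rank. However, two independent copies differ
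by a small matrix of rank $2m$, and this forces the mean to have effective
dimension $O(m)$ under every weighting of its rows and columns. We then choose
the two weightings by an optimal design criterion. For that choice, truncating the
singular value decomposition gives bounds that hold in every row and column.

\subsection{Consequences for kernel ridge regression}

Define the \emph{oblivious rate} $\delta_n^2:=\min_{m\geq1}\{\omega_m+m/n\}$.

\begin{theorem}[Risk of the best fixed kernel]\label{thm:krr}
For every class $\cH$ and every $n\geq1$:
\begin{enumerate}
\item[(a)] $\kappa_n\leq c\,\delta_n^2$;
\item[(b)] if $\kappa_n<\eps$ for some $\eps\in[1/n,1]$, then
$\delta_n^2\leq c\,\eps\sqrt{\log(e/\eps)}$.
\end{enumerate}
\end{theorem}

The penalty in the definition of $\kappa_n$ is chosen without knowledge of $P$.
The next result allows an oracle to tune it. It says that whatever KRR learns from
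$n$ noisy samples is already approximated by $n$ features drawn without any data.

\begin{theorem}[Simulation by Gaussian features]\label{thm:sim}
Let $\K$ be a kernel and $\eps\in[1/n,1]$. Suppose that for each $P$ and each
$h\in\cH$ there is some $\lambda>0$ with $\Risk_n(\K,\lambda;P,h)\leq\eps$. Then
$n$ Gaussian features of $\K$ satisfy $\err(\phi)\leq c\,\eps$.
\end{theorem}

Neither theorem assumes anything about the eigenvalues, the eigenfunctions or the
diagonal of the kernel.

\subsection{Corollaries for specific classes}

For binary classes, the theorems yield a dichotomy.

\begin{corollary}[A margin is necessary]\label{cor:margin}
Let $\cH$ be $\{-1,1\}$-valued. If $\omega_m<1$, then
\[
\mc(\cH)\leq\frac{1+\sqrt{\omega_m}}{1-\sqrt{\omega_m}}\,\sqrt m .
\]
If $\mc(\cH)=\infty$, then $\omega_m=1$ for all $m$ and $\liminf_n\kappa_n>0$. If
$\mc(\cH)<\infty$, then $\omega_m\to0$ and $\kappa_n\to0$.
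\end{corollary}

Without a margin, then, no finite number of random features improves on the zero
predictor in the worst case, even with unbounded weights.

\begin{corollary}[Thresholds]\label{cor:thr}
In Example~\ref{ex:thr}, for all $1\leq m\leq D/c$,
\[
\nu_m\leq\frac1m,\qquad\text{whereas}\qquad
\omega_m\asymp\min\Big\{1,\frac{\log^2(D/m)}{m}\Big\}.
\]
\end{corollary}

At a small constant accuracy, the distribution-dependent complexity is therefore
bounded, while the distribution-free complexity is of order $\log^2D$. By
Theorems~\ref{thm:krr}(a) and~\ref{thm:sim}, the sample complexity of the best
fixed kernel is also of order $\log^2D$, with or without oracle tuning.

\begin{corollary}[Two-layer networks]\label{cor:relu}
In Example~\ref{ex:relu}, for $m\geq2$ and with constants depending on $(d,k)$,
we have $\nu_m\asymp m^{-(2k+1)/d}$. If $k=0$, then $\omega_m\asymp1$. If
$k\geq1$, then
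\[
\omega_m\asymp
\begin{cases}
m^{-(2k+1)/d}&\text{if }d<2k+1,\\
m^{-1}\log^2m&\text{if }d=2k+1,\\
m^{-2k/(d-1)}&\text{if }d>2k+1.
\end{cases}
\]
For the ReLU in dimension $d\geq4$, it follows that for large $n$,
\[
\frac{n^{-2/(d+1)}}{\sqrt{\log n}}\;\lesssim\;\kappa_n\;\lesssim\;n^{-2/(d+1)},
\]
whereas for each $P$ some kernel has risk $O(n^{-3/(d+3)})$ uniformly over $\cH$.
\end{corollary}

\subsection{Comparison with spectral and margin-based bounds}

For the uniform distribution, the exponent $(2k+1)/d$ is known from work on the
Kolmogorov widths of two-layer networks~\cite{WL22,SX24}. Parhi and
Nowak~\cite{PN23} proved the corresponding lower bound $n^{-3/(d+3)}$ for linear
estimators of ReLU networks. Corollary~\ref{cor:relu} shows that no single
distribution can give a stronger bound. It also shows that the distribution-free
rate of a fixed kernel is polynomially worse once $d\geq4$. The reason is that a
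spectral bound averages over a product measure on $\cH\times\X$, whereas an
oblivious map must also handle covariates concentrated near the kink of the
target. A similar gap between product and general measures occurs in
communication complexity~\cite{Sherstov10}.

For deterministic feature maps, the relevant notion is approximate rank. Its
comparison with $\gamma_2$ loses factors logarithmic in the size of the
matrix~\cite{LS09,ALSV13}, and so says nothing about infinite classes. For random
maps, the upper bound in terms of $\gamma_2$ is essentially the random projection
lemma of~\cite{KMS20}, and corresponds to $L=0$ in Theorem~\ref{thm:char}(a).
Part (b) supplies the converse at every accuracy; the low-rank term is needed to
capture rates faster than $1/m$. Finally, Theorem~\ref{thm:krr} can be read as a
distribution-free counterpart of the comparison between linear and projection
estimators of Donoho, Liu and MacGibbon~\cite{DLM90}.

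\section{Proofs}\label{sec:proofs}

This section proves the three theorems. The corollaries are proved in
Appendix~\ref{app:cor}.

\subsection{Proof of Theorem~\ref{thm:char}}

The proof rests on three lemmas, which we state first and prove afterwards.

\begin{lemma}[Gaussian sketch]\label{lem:sketch}
Let $\K(x,x')=\ip{a_x}{a_{x'}}+\ip{b_x}{b_{x'}}$, where $a_x\in\R^r$ and
$\|b_x\|\leq\beta$. Let $\phi$ consist of $r+m+1$ Gaussian features of $\K$, with
$m\geq1$. For any function $g(x)=\ip{u}{a_x}+\ip{v}{b_x}$, any $h$ and any $P$,
\[
\err(\phi;P,h)\leq\|h-g\|_P^2+\frac{\beta^2(\|u\|^2+2\|v\|^2)}{m}.
\]
\end{lemma}

\begin{lemma}[Entrywise approximation]\label{lem:entry}
Let $\cH$ and $\X$ be finite, and let $\eps>\omega_m$. There is a random matrix
$A$ of rank at most $m$ with $\E(A(h,x)-M(h,x))^2\leq\eps$ for all $(h,x)$.
\end{lemma}

\begin{lemma}[Two-sided design]\label{lem:design}
Let $N$ be a finite matrix and $\tau>0$. Suppose that
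\[
\sum_j\frac{s_j(N;p,q)}{s_j(N;p,q)+\tau}\leq\Delta\qquad\text{for all }p,q.
\]
Then $N=L+R$ with $\rank L\leq2\Delta$ and $\gamma_2(R)\leq2\tau\Delta$.
\end{lemma}

\paragraph{Part (a):}
We may assume that $\gamma_2(R)$ and $\|E\|_\infty$ are finite. Then $L$ is
bounded, so $L(h,x)=\ip{u_h}{a_x}$ with bounded factors in $\R^m$. If $R=0$, apply
Lemma~\ref{lem:sketch} with $b_x=0$. Otherwise write $R(h,x)=\ip{v_h}{b_x}$ with
$\|b_x\|\leq1$ and $\|v_h\|\leq\gamma_2(R)$. Rescale the factors of $L$ so that
$\|u_h\|\leq\gamma_2(R)$ for all $h$. The claim is Lemma~\ref{lem:sketch} with
$g=(L+R)(h,\cdot)$.

\paragraph{Part (b):}
Suppose first that $\cH$ and $\X$ are finite. Fix $\eps>\omega_m$, take $A$ from
Lemma~\ref{lem:entry}, and put $N:=\E A$ and $E:=M-N$. Then
$\|E\|_\infty\leq\sqrt\eps$. Fix $p,q$, and write $\|\cdot\|_*$ and $\|\cdot\|_F$
for the trace and Frobenius norms after weighting by $p$ and $q$. We have
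\[
\|N\|_*\leq\sqrt m\;\E\|A\|_F\leq\sqrt m\,(1+\sqrt\eps),
\]
so $\gamma_2(N)\leq(1+\sqrt\eps)\sqrt m$ by~\eqref{eq:tracenorm}. Next let $A'$ be
an independent copy of $A$. Every entry of $A$ has variance at most $\eps$, so
$\E\|A-A'\|_F^2\leq2\eps$. Since $\rank A'\leq m$ and $\rank(A-A')\leq2m$,
\[
\sum_{j>m}s_j(N;p,q)\leq\E\|N-A'\|_*\leq\E\|A-A'\|_*\leq2\sqrt{m\eps}.
\]
Hence Lemma~\ref{lem:design} applies with $\tau=\sqrt{\eps/m}$ and
$\Delta=m+2\sqrt{m\eps}/\tau=3m$. This gives~\eqref{eq:decomp} with $\eps$ in
place of $\omega_m$.

Now consider a general class. Passing to a finite submatrix does not increase
$\omega_m$. For each finite submatrix and each $\eps\in(\omega_m,2]$, consider the
pairs $(R,E)$ on $\cH\times\X$ with entries bounded by $9\sqrt m$ that satisfy the
four bounds on that submatrix, with $L=M-R-E$ and with $\eps$ in place of
$\omega_m$. These sets are compact in the product topology, and by the finite
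case they have the finite intersection property. Any point of their intersection
satisfies~\eqref{eq:decomp}. \qed

\subsubsection{Proof of Lemma~\ref{lem:sketch}}

We invert the sketch exactly on the leading block and bound its effect on the
remaining block, as in the analysis of sketched KRR by Yang, Pilanci and
Wainwright~\cite{YPW17}. To this we add an unbiased Gaussian estimate of the
remaining block, as in~\cite{Mathe91}.

Realize the features as $\phi(x)=G_1a_x+G_2b_x$. Here $G_1$ is a standard Gaussian
matrix of size $(r+m+1)\times r$, and the rows of $G_2$ are independent isonormal
processes, independent of $G_1$. Let $\Pi$ be the projection onto the orthogonal
complement of the range of $G_1$; it has rank $m+1$. Take $\xi=\xi_1+\xi_2$, where
\[
\xi_1:=G_1(G_1^TG_1)^{-1}u\quad\text{and}\quad\xi_2:=\frac{\Pi G_2v}{m+1}.
\]
Then $\ip{\xi}{G_1a_x}=\ip{u}{a_x}$. Given $G_1$, the variables
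$\ip{\xi_1}{G_2b_x}$ and $\ip{\xi_2}{G_2b_x}$ are independent, because
$\Pi\xi_1=0$. The first has mean zero and variance $\|\xi_1\|^2\|b_x\|^2$. The
second has mean $\ip{v}{b_x}$ and variance at most $2\|v\|^2\|b_x\|^2/(m+1)$. The
formula for the mean of an inverse Wishart matrix gives
$\E\|\xi_1\|^2=\|u\|^2/m$. So $\ip{\xi}{\phi(x)}$ has mean $g(x)$ and variance at
most $\beta^2(\|u\|^2+2\|v\|^2)/m$ at every $x$. Averaging over $P$ proves the
claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:entry}}

Choose $\phi$ with $\err(\phi)<\eps$, and fix $h$. Call a random vector $\xi$
admissible if $\ip{\xi}{\phi(x)}$ is square integrable for every $x$. Let
$\mathcal C$ be the set of $z\in\R^\X$ such that, for some admissible $\xi$,
\[
z_x\geq\E(\ip{\xi}{\phi(x)}-h(x))^2\qquad\text{for all }x.
\]
This set is convex. Suppose that it misses the open convex set
$\{z:\max_xz_x<\eps\}$. A separating functional must have nonnegative
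coefficients, so there is a distribution $P$ with
$\E\|\ip{\xi}{\phi}-h\|_P^2\geq\eps$ for all admissible $\xi$.

Let $\xi_P$ be the least-squares solution of minimum norm for this $P$. Replacing
it by zero on the event $\max_x|\ip{\xi_P}{\phi(x)}|>T$ makes it admissible, and
its squared error remains at most one. As $T\to\infty$, the expected error tends to
$\err(\phi;P,h)<\eps$ by dominated convergence, a contradiction. Hence some
admissible $\xi_h$ has mean squared error below $\eps$ at every $x$. Set
$A(h,x):=\ip{\xi_h}{\phi(x)}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:design}}

We use a two-sided, regularized form of the argument of Kiefer and
Wolfowitz~\cite{KW60}. Let
\[
\Psi(p,q):=\sum_j\log\big(1+s_j(N;p,q)/\tau\big).
\]
For $\zeta>0$, let $(p,q)$ maximize
$\Psi(p,q)+\zeta\sum_x\log p_x+\zeta\sum_h\log q_h$ over pairs of probability
vectors. All coordinates of the maximizer are positive. The singular value
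decomposition therefore gives
\[
N(h,x)=\sum_{j=1}^{\rank N}s_j\,u_j(h)\,v_j(x)\qquad\text{for all }(h,x),
\]
with $s_j>0$, and with $(u_j)$ and $(v_j)$ orthonormal in $L^2(q)$ and $L^2(p)$.

Let $n_x$ be column $x$ of $\diag(q)^{1/2}N$. On the span of these columns, the
matrix $G(p)=\sum_xp_xn_xn_x^T$ is positive definite with eigenvalues $s_j^2$. We
have $\Psi=\tr f(G(p))$ for $f(y)=\log(1+\sqrt y/\tau)$, and consequently
\[
\frac{\partial\Psi}{\partial p_x}=n_x^Tf'(G(p))\,n_x
=\frac12\sum_j\frac{s_j}{s_j+\tau}\,v_j(x)^2 .
\]
At the maximizer, $\partial\Psi/\partial p_x+\zeta/p_x$ does not depend on $x$.
Its average under $p$ is at most $\Delta/2+\zeta|\X|$. The same argument applies to
$q$. With $\Delta':=\Delta+2\zeta\max\{|\X|,|\cH|\}$, we obtain
\[
\max_x\sum_j\frac{s_j}{s_j+\tau}v_j(x)^2\leq\Delta'
\quad\text{and}\quad
\max_h\sum_j\frac{s_j}{s_j+\tau}u_j(h)^2\leq\Delta' .
\]
Let $L$ collect the terms with $s_j>\tau$. By hypothesis there are at most
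$2\Delta$ of them. For the other terms, $s_j\leq2\tau s_j/(s_j+\tau)$. The factors
$(\sqrt{s_j}u_j(h))_j$ and $(\sqrt{s_j}v_j(x))_j$ of $R=N-L$ thus have squared norm
at most $2\tau\Delta'$. Let $\zeta\to0$ along a sequence on which $R$ converges.
\qed

\subsection{Proofs of Theorems~\ref{thm:krr} and~\ref{thm:sim}}

We need an upper and a lower bound on the risk of a given kernel.

\begin{lemma}[Upper bound on the risk]\label{lem:upper}
Let $\K$ and $g$ be as in Lemma~\ref{lem:sketch}, with $\|a_x\|\leq1$ and
$\beta\leq1$. Then
\[
\Risk_n(\K,1;P,h)\leq
9\Big\{\|h-g\|_P^2+\frac{\|u\|^2+\|v\|^2+r}{n}+\beta^2\Big\}.
\]
\end{lemma}

\begin{lemma}[Lower bound on the risk]\label{lem:lower}
Let $\K$ be a kernel on a finite set $\X_0$, and let $1\leq t\leq n/4$ be an
integer. There are a subspace $V$ of its Hilbert space with $\dim V<t$, a number
$\beta\geq0$, and a distribution $Q$ on $\X_0$ with the following properties.
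\begin{enumerate}
\item[(i)] Every section $\K(x,\cdot)$ is within distance $\beta$ of $V$.
\item[(ii)] If $P'\geq Q/2$ and $\Risk_n(\K,\lambda;P',h)<t/(25n)$ for some $h$,
then $\beta^2\leq48\lambda t/n$.
\end{enumerate}
\end{lemma}

\paragraph{Theorem~\ref{thm:krr}(a):}
Let $m$ attain the minimum defining $\delta_n^2$. If $m>n$, the zero kernel
suffices. Otherwise take the decomposition~\eqref{eq:decomp}, for which
$\gamma_2(L)\leq8\sqrt m$. Choose factorizations of $L$ and $R$ with
\[
a_x\in\R^{6m},\quad\|a_x\|\leq1,\quad\|u_h\|^2\leq64m,\quad
\|b_x\|^2\leq m/n,\quad\|v_h\|^2\leq36n\omega_m .
\]
Lemma~\ref{lem:upper} bounds the risk by $c(\omega_m+m/n)$ for all $P$ and $h$.

\paragraph{A common step:}
The two remaining claims are trivial when $\eps>1/104$, so assume otherwise. Put
$t:=\lfloor25n\eps\rfloor+1$. Then $\eps<t/(25n)$ and $t\leq26n\eps\leq n/4$.
Given $P$, restrict $\K$ to a finite set $\X_0$ containing its support, and apply
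Lemma~\ref{lem:lower}. The restriction changes neither the Gaussian features on
$\X_0$ nor the risk under distributions on $\X_0$. Split each kernel section and
each function $g$ into its components in $V$ and $V^\perp$. If $\lambda$ achieves
risk at most $\eps$ under some $P'\geq Q/2$, then Lemma~\ref{lem:sketch} shows that
$t+m$ Gaussian features of $\K$ satisfy
\begin{equation}\label{eq:common}
\err(\phi;P,f)\leq\|f-g\|_P^2+\frac{96\,t}{mn}\,\lambda\|g\|_\K^2
\qquad\text{for all }f\text{ and }g.
\end{equation}
Although $V$ and $Q$ depend on $P$, the features do not.

For a design $Z$, let $g_Z$ denote the KRR fit to noiseless responses. Because KRR
is linear in the responses, its risk is at least the expected squared error of
$g_Z$.

\paragraph{Theorem~\ref{thm:sim}:}
Fix $P$ and $h$, and take the penalty $\lambda$ provided for $P'=(P+Q)/2$.
Comparison with the zero function gives $\lambda\|g_Z\|_\K^2\leq n$. Let $g=\E g_Z$,
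with the design drawn from $P'$. By Jensen's inequality, $\|h-g\|_P^2\leq2\eps$ and
$\lambda\|g\|_\K^2\leq n$. Taking $m=n-t$ in~\eqref{eq:common} gives
$\err(\phi;P,h)\leq2\eps+128t/n\leq c\,\eps$.

\paragraph{Theorem~\ref{thm:krr}(b):}
Now a single pair $(\K,\lambda)$ has risk at most $\eps$ for all $P$ and $h$. We
obtain a better bound on $\|g\|_\K$ by diluting $P$. Fix $x_0\in\X$, to be included
in $\X_0$, and fix $h_0\in\cH$ with $|h_0(x_0)|\geq\frac12\sup_h|h(x_0)|$. For each
$h\in\cH$ there is an $\alpha\in[-2,2]$ such that $f:=h-\alpha h_0$ vanishes at
$x_0$. We have $|f|\leq3$. By linearity, the noiseless fit $g_Z$ to $f$ has expected
squared error at most $9\eps$ under every distribution. Define
\[
F(Z):=\min_g\Big\{\sum_{z\in Z}(f(z)-g(z))^2+\lambda\|g\|_\K^2\Big\}.
\]
Deleting a point cannot increase $F$, and adding a point $x$ increases it by at most
$(f(x)-g_Z(x))^2$. Let $Z_s$ consist of $s$ independent draws from $P$ and $n-s$
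copies of $x_0$. Writing $F_s:=\E F(Z_s)$ and $e_s:=\E\|f-g_{Z_s}\|_P^2$, we have
\[
F_{s+1}-F_s\leq e_s\qquad\text{and}\qquad F_s\leq9s .
\]
Let $\pi_{n,\theta}$ be the binomial mass function. A sample from
$P_\theta:=\theta P+(1-\theta)\delta_{x_0}$ is distributed as $Z_s$ with
$s\sim\pi_{n,\theta}$. Hence $\theta\sum_s\pi_{n,\theta}(s)e_s\leq9\eps$. Put
$\Phi(\theta):=\sum_s\pi_{n,\theta}(s)F_s$. Since
$\pi_{n-1,\theta}\leq\pi_{n,\theta}/(1-\theta)$,
\[
\Phi'(\theta)=n\sum_{s<n}\pi_{n-1,\theta}(s)(F_{s+1}-F_s)
\leq\frac{9n\eps}{\theta(1-\theta)} .
\]
Also $\Phi(\eps)\leq9n\eps$, and integration yields
$\Phi(1/2)\leq9n\eps\log(e/\eps)$. With the design drawn from $P_{1/2}$, the function
$g=\E g_Z$ therefore satisfies
\[
\|f-g\|_P^2\leq18\eps\qquad\text{and}\qquad
\lambda\|g\|_\K^2\leq9n\eps\log(e/\eps).
\]
Append $h_0$ to the Gaussian features. Then~\eqref{eq:common} gives
\[
\omega_{t+m+1}\leq18\eps+\frac{c\,n\eps^2\log(e/\eps)}{m}\qquad\text{for all }m\geq1 .
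\]
The choice $m=\lceil n\eps\sqrt{\log(e/\eps)}\,\rceil$ completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:upper}}

We use a leave-one-out argument, in the spirit of~\cite{MR22}. Draw $n+1$ points
from $P$. Let $K$ be their kernel matrix, let $\mathbf h$ be the vector of target
values, and put $\Theta:=(K+\lambda I)^{-1}$. By block inversion, KRR trained on all
points but the $i$th predicts $-\sum_{j\neq i}\Theta_{ij}y_j/\Theta_{ii}$ at $x_i$.
Exchangeability gives, for any kernel and penalty,
\begin{equation}\label{eq:loo}
\Risk_n(\K,\lambda;P,h)=\frac1{n+1}\,\E\sum_{i=1}^{n+1}
\frac{(\Theta\mathbf h)_i^2+\sum_{j\neq i}\Theta_{ij}^2}{\Theta_{ii}^2}.
\end{equation}
Now take $\lambda=1$. Then $\Theta_{ii}\geq1/(K_{ii}+1)\geq1/3$. The quadratic form
$\mathbf h^T\Theta\mathbf h$ is the minimum of the noiseless ridge objective, so
\[
\|\Theta\mathbf h\|^2\leq\mathbf h^T\Theta\mathbf h
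\leq\sum_i(h(x_i)-g(x_i))^2+\|u\|^2+\|v\|^2 .
\]
Finally, $K$ is the sum of two positive semidefinite matrices, one of rank at most
$r$ and one of trace at most $(n+1)\beta^2$. Weyl's inequality gives
\[
\sum_{i\neq j}\Theta_{ij}^2\leq\tr\big[(I-\Theta)^2\big]
\leq\tr\big[K(K+I)^{-1}\big]\leq r+(n+1)\beta^2 .
\]
Substituting these bounds in~\eqref{eq:loo} proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:lower}}

If $\K$ has rank less than $t$, take $V$ to be the whole space, $\beta=0$, and any
$Q$. Otherwise, following the maximal volume principle~\cite{GT01}, choose a set $T$
of $t$ points whose kernel matrix $K_T$ has the largest determinant. Let $i\in T$
maximize $(K_T^{-1})_{ii}$, and set $\beta^2:=1/(K_T^{-1})_{ii}$. Let $V$ be the span
of the sections at $T_0:=T\setminus\{i\}$, and let $Q$ be uniform on $T$. The squared
distance from $\K(x,\cdot)$ to $V$ is zero for $x\in T_0$, and otherwise equals
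\[
\det K_{T_0\cup\{x\}}/\det K_{T_0}\leq\det K_T/\det K_{T_0}=\beta^2 .
\]
This proves (i). Moreover $\tr K_T^{-1}\leq t/\beta^2$, so at most $t/4$ eigenvalues
of $K_T$ are smaller than $\beta^2/4$.

For (ii), suppose that $P'\geq Q/2$ and $\beta^2>48\lambda t/n$. Put
$\ell:=\lfloor n/(4t)\rfloor\geq n/(8t)$, so that $\ell\beta^2\geq6\lambda$. Draw
$n+1$ points from $P'$, and let $T'$ be the set of points of $T$ that appear at least
$2\ell$ times. A binomial variable is at least the integer part of its mean with
probability at least $1/2$, so $\E|T'|\geq t/2$. There is a space of vectors
$\alpha\in\R^T$, of dimension $r\geq|T'|-t/4$, that are supported on $T'$ and satisfy
$\alpha^TK_T\alpha\geq\beta^2\|\alpha\|^2/4$.

Select $2\ell$ copies of each point of $T'$. Lift $\alpha$ to $z\in\R^{n+1}$ by
placing $\alpha_x$ on the selected copies of $x$, and zero elsewhere. Let $J$ be the
diagonal sign matrix that flips $\ell$ of the selected copies of each point. With
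$C:=K+\lambda I$, we have $KJz=0$ and $\|z\|^2=2\ell\|\alpha\|^2$. Therefore
\[
z^TCz\geq(\lambda+\ell\beta^2/2)\|z\|^2\geq4\lambda\|z\|^2=4\,z^TJCJz .
\]
So $C$ has at least $r$ generalized eigenvalues of size at least $4$ relative to
$JCJ$. Diagonalizing the two matrices simultaneously and inverting, we see that
$J\Theta J-4\Theta$ is positive semidefinite on a subspace of dimension $r$.

Normalize $\Theta$ to have unit diagonal, and write the result as $I+S$. This
diagonal congruence commutes with $J$, so $JSJ-4S$ has at least $r$ eigenvalues that
are at least $3$. In the unweighted Frobenius norm, $5\|S\|_F\geq3\sqrt r$. By the
arithmetic--geometric mean inequality,
\[
\sum_{i\neq j}\frac{\Theta_{ij}^2}{\Theta_{ii}^2}
\geq\sum_{i\neq j}\frac{\Theta_{ij}^2}{\Theta_{ii}\Theta_{jj}}
=\|S\|_F^2\geq\frac{9r}{25}.
\]
Since $\E r\geq t/4$, identity~\eqref{eq:loo} shows that the risk is at least
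$9t/(100(n+1))\geq t/(25n)$ for every $h$. \qed

\section{Discussion}\label{sec:discussion}

For squared loss, one matrix decomposition describes both the best oblivious
features and the best fixed kernel, and Gaussian features are always optimal up to
constants. The resulting rates can be much worse than those available when the
covariate distribution is known.

Several questions remain. We do not know whether the factor $\sqrt{\log(e/\eps)}$ in
Theorem~\ref{thm:krr} is necessary. Our lower bounds for kernel methods concern
ridge regression with a deterministic kernel, and they use the noise in the
responses; we make no claim about the noise-free learning model of~\cite{KMS20}. Our
arguments also do not cover the zero-one loss, under which thresholds embed exactly
in two dimensions. Finally, it would be useful to compute a nearly optimal
decomposition efficiently from the matrix $M$.

\appendix

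\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:margin}}

The matrix $N=L+R$ from~\eqref{eq:decomp} satisfies
$h(x)N(h,x)\geq1-\sqrt{\omega_m}$, which gives the stated inequality. If
$\mc(\cH)=\infty$, it follows that $\omega_m=1$ for all $m$. Then $\delta_n^2\geq1$,
and Theorem~\ref{thm:krr}(b) gives $\liminf_n\kappa_n>0$.

Conversely, suppose that $\gamma:=\gamma_2(N)<\infty$ and $h(x)N(h,x)\geq1$ for all
$(h,x)$. The entries of $N$ lie in $[-\gamma,-1]\cup[1,\gamma]$, where the sign
function is a uniform limit of polynomials. An entrywise polynomial in $N$ has finite
$\gamma_2$ norm. Hence $\Gamma_m\to0$, and Theorems~\ref{thm:char}
and~\ref{thm:krr}(a) apply. \qed

\subsection{A lower bound from test matrices}

Given probability measures $q$ on $\cH$ and $p$ on $\X$, we take inner products and
the norms $\|\cdot\|_1,\|\cdot\|_2$ with respect to $q\times p$. Operator norms and
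singular values refer to the integral operator from $L^2(p)$ to $L^2(q)$.

\begin{lemma}\label{lem:test}
Let $M$, $W$ and $B$ be bounded and measurable, with $W(h,x)B(h,x)=0$ for all
$(h,x)$ and $\rank B<\infty$. Then $\nu_m\geq m\,s_{2m}(M)^2$, and
\begin{equation}\label{eq:test}
\ip{W}{M}\leq\sqrt{\omega_m}\,\|W\|_1
+\|W\|_\op\sqrt{m+\rank B}\,\big(\sqrt{\omega_m}+\|M-B\|_2\big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $p$ and $q$ are finitely supported. Averaging over $h\sim q$ and
applying the Eckart--Young theorem gives $\nu_m\geq\sum_{j>m}s_j(M)^2$. For the second
claim, take $A$ from Lemma~\ref{lem:entry} and write
$\ip{W}{M}=\ip{W}{M-A}+\ip{W}{A-B}$. The first term has expectation at most
$\sqrt\eps\,\|W\|_1$. The second is at most $\|W\|_\op\sqrt{m+\rank B}\,\|A-B\|_2$.
Take expectations and let $\eps\downarrow\omega_m$.

In general, apply this to the empirical measures of large independent samples from
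$p$ and $q$. The integrals converge in probability by the law of large numbers. So do
the singular values, as one sees by approximating each kernel in $L^2(q\times p)$ by
a finite sum of products.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:thr}}

Given $P$, divide $[0,1]$ into $m$ intervals of length $1/m$. For each interval that
contains a value $P(x>j)$, keep one such threshold as a feature. Since thresholds are
nested, this shows that $\nu_m\leq1/m$.

For the upper bound on $\omega_m$, split $\X$ into at most $m$ blocks of length at
most $\ell=\lceil D/m\rceil$. Let $R$ be the part of $M$ in the diagonal blocks. Then
$L=M-R$ has rank at most $m$. Each row of $R$ is a sum of $O(\log\ell)$ indicators of
dyadic intervals of its block, and each point lies in $O(\log\ell)$ dyadic intervals.
So $\gamma_2(R)\lesssim\log\ell$. Theorem~\ref{thm:char}(a), applied with
$\lfloor(m-1)/2\rfloor$ in place of $m$, gives the bound for $m\geq3$; for $m\leq2$ it
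follows from $\omega_m\leq1$.

For the lower bound we use the Hilbert matrix, as in the classical estimate for
triangular truncation~\cite{KP70}. Put $\ell=\lfloor D/m\rfloor$, and let $p$ and $q$
be uniform on $m$ consecutive blocks of length $\ell$. Set $W(j,x)=1/(x-j)$ if
$x\neq j$ lie in the same block, and $W(j,x)=0$ otherwise. Let $B$ be the part of $M$
outside the diagonal blocks. Then $\rank B\leq m$ and $\|M-B\|_2^2\leq1/m$, while
\[
2\ip{W}{M}=\|W\|_1\geq\frac{2(\log\ell-1)}{m\ell}
\qquad\text{and}\qquad\|W\|_\op\leq\frac{\pi}{m\ell},
\]
the last by Hilbert's inequality. If $\omega_m\leq1/16$, then~\eqref{eq:test} gives
$\log\ell-1\leq2\sqrt2\,\pi(\sqrt{m\omega_m}+1)$. This proves the claim once $\ell$
exceeds a universal constant. \qed

\subsection{Proof of Corollary~\ref{cor:relu}}

In this subsection constants depend on $(d,k)$, and we omit the factor $2^{-k}$. By
monotonicity it suffices to treat large $m$. For $k=0$, the class contains thresholds
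on arbitrarily many collinear points, so $\omega_m\asymp1$ by Corollary~\ref{cor:thr}.

\paragraph{Upper bound on $\nu_m$:}
Let $P'$ be the average of $P$ and the uniform distribution on the ball of radius two.
Among the halfspaces $H=\{\ip{w}{x}>b\}$ of the class, choose a maximal family whose
pairwise symmetric differences have $P'$-mass greater than $\delta$. Halfspaces induce
$O(s^d)$ subsets of any $s$ points. Haussler's packing
lemma~\cite{Haussler95,Matousek99} therefore bounds the size of this family by
$O(\delta^{-d})$, for any probability measure $P'$. As features, take the indicators
of these halfspaces multiplied by the monomials of degree at most $k$.

Given a neuron with halfspace $H$, choose $H'$ in the family with
$P'(H\triangle H')\leq\delta$, and use the approximant
$(\ip{w}{x}-b)^k\mathbf 1_{H'}(x)$. It is exact outside $H\triangle H'$, a set of
$P$-mass at most $2\delta$. Suppose that $x\in\X\cap(H\triangle H')$, and put
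$s=|\ip{w}{x}-b|\leq2$. The points $y$ with $\|y-x\|\leq1$ and $|\ip{w}{y-x}|<s$ lie
on the same side of $H$ as $x$. By symmetry about $x$, at least half of them also lie
on the same side of $H'$. Thus $s\lesssim P'(H\triangle H')\leq\delta$. The squared
error is $O(\delta^{2k+1})$, and we take $\delta\asymp m^{-1/d}$.

\paragraph{Upper bound on $\omega_m$ for $k\geq1$:}
Multiply a neuron by a fixed smooth cutoff that equals one on $\X$ and vanishes outside
the ball of radius two. Extend the product to a function $F$ that is $2\pi$-periodic in
each variable. Its $(k+1)$st difference with step $y$ is $O(\|y\|^k)$ everywhere, and
is $O(\|y\|^{k+1})$ outside a set of measure $O(\|y\|)$ per period. Let $V_j$ be the
tensor product de la Vall\'ee Poussin operator of order $2^j$. Jackson's
theorem~\cite{Nikolskii75} gives
\[
\|F-V_jF\|_{L^\infty}\lesssim2^{-jk}\qquad\text{and}\qquad
\|F-V_jF\|_{L^2}\lesssim2^{-j(k+1/2)} .
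\]
The function $(V_{j+1}-V_j)F$ involves a fixed set of $O(2^{jd})$ frequencies.
Factoring through its Fourier coefficients shows that the corresponding matrix has
$\gamma_2$ norm $O(2^{j(d-2k-1)/2})$. Choose $j_0$ with $2^{j_0}\asymp m^{1/d}$ such
that $V_{j_0}$ has rank at most $m$. For $j_1\geq j_0$, take the rows of $L$, $R$ and
$E$ to be $V_{j_0}F$, $(V_{j_1}-V_{j_0})F$ and $F-V_{j_1}F$. Then
\[
\Gamma_m\lesssim\frac1m\Big(\sum_{j_0\leq j<j_1}2^{j(d-2k-1)/2}\Big)^2+2^{-2kj_1}.
\]
Let $j_1\to\infty$ if $d<2k+1$, and take $2^{j_1}\asymp m^{1/(d-1)}$ otherwise.
Theorem~\ref{thm:char} gives the three upper bounds.

\paragraph{Lower bound on $\nu_m$:}
Let $q$ be uniform on the parameters $(w,b)\in S^{d-1}\times[-1,1]$, and let $p$ be
uniform on the ball of radius $1/2$. For a real profile $\Lambda\in C_c^\infty(\R)$ and
a function $g$ supported in that ball, the Fourier slice theorem and Plancherel's
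identity give
\begin{equation}\label{eq:slice}
\int_{S^{d-1}}\!\int_\R\Big|\int\Lambda(\ip{w}{x}-b)\,g(x)\,dx\Big|^2db\,dw
=c_d\int\frac{|\widehat\Lambda(\|z\|)|^2}{\|z\|^{d-1}}\,|\widehat g(z)|^2\,dz .
\end{equation}
Suppose that $g$ is smooth and orthogonal to the polynomials of degree at most $k$.
Then~\eqref{eq:slice} also holds for $\Lambda(s)=s_+^k$, with
$|\widehat\Lambda(r)|=k!\,r^{-k-1}$. Indeed, the inner integral vanishes for $|b|>1/2$,
and its $(k+1)$st derivative in $b$ is $\pm k!$ times the Radon transform of $g$.

Put $\rho:=m^{-1/d}$. Fix a smooth bump with these vanishing moments, and place $2m$
disjoint copies of it, at a scale proportional to $\rho$, in the support of $p$. Every
$g$ in their span satisfies $\|\nabla g\|_{L^2}\lesssim\|g\|_{L^2}/\rho$. So half of
the mass of $|\widehat g|^2$ lies in a ball of radius $O(1/\rho)$, and~\eqref{eq:slice}
gives $s_{2m}(M)^2\gtrsim\rho^{2k+d+1}$. By Lemma~\ref{lem:test},
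$\omega_m\geq\nu_m\gtrsim\rho^{2k+1}$. This also settles $\omega_m$ for $d<2k+1$.

\paragraph{Lower bound on $\omega_m$ for $k\geq1$ and $d\geq2k+1$:}
Partition $\R^d$ into cubes of side $\rho$. For each neuron, let $B$ equal zero on the
cubes that meet the slab $\{|\ip{w}{x}-b|\leq\rho\}$, and let it equal $M$ on the other
cubes. Every row of $B$ is a polynomial of degree at most $k$ on each cube. Hence
$\rank B\lesssim m$ and $\|M-B\|_2\lesssim\rho^{k+1/2}$.

Since $s_+^k$ is not a polynomial on $(-\frac12,\frac12)$, there is a function
$\psi\in C_c^\infty(-\frac12,\frac12)$ that is orthogonal to the polynomials of degree
less than $d$ and has $\int\psi(s)s_+^k\,ds=1$. In particular,
$|\widehat\psi(r)|\lesssim\min\{1,|r|^d\}$. For $0<t\leq\rho$, let $W_t$ be the matrix
with entries $t^{-1}\psi((\ip{w}{x}-b)/t)$. It vanishes wherever $B$ is nonzero.
Integrating first in $b$ gives $\ip{W_t}{M}=t^k/2$ and $\|W_t\|_1\lesssim1$,
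and~\eqref{eq:slice} gives $\|W_t\|_\op\lesssim t^{(d-1)/2}$.

If $d>2k+1$, apply~\eqref{eq:test} to $W_t$ with $t=m^{-1/(d-1)}$. We obtain
\[
m^{-k/(d-1)}\lesssim\sqrt{\omega_m}+m^{-(2k+1)/(2d)} .
\]
The last term is of smaller order than the left side, so
$\omega_m\gtrsim m^{-2k/(d-1)}$.

If $d=2k+1$, let $W=\sum_tt^{-k}W_t$, where $t$ runs over the powers of two in
$[m^{-1/(2k)},\rho]$. Then $\ip{W}{M}\asymp\log m$ and $\|W\|_1\lesssim\sqrt m$. Since
$(d-1)/2=k$ and $0<k<d$, identity~\eqref{eq:slice} gives
\[
\|W\|_\op\lesssim\sup_{r>0}\sum_t(tr)^{-k}|\widehat\psi(tr)|\lesssim1 .
\]
Here $\rho^{k+1/2}=m^{-1/2}$, so~\eqref{eq:test} yields
$\log m\lesssim\sqrt{m\omega_m}+1$, as required.

\paragraph{Rates for regression:}
For $k=1$ and $d\geq4$, we have
$\delta_n^2\asymp\min_m\{m^{-2/(d-1)}+m/n\}\asymp n^{-2/(d+1)}$, and
Theorem~\ref{thm:krr} gives the bounds on $\kappa_n$. For a known $P$, the approximants
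used to bound $\nu_m$ form a bounded matrix of rank at most $m$.
By~\eqref{eq:tracenorm}, its $\gamma_2$ norm is $O(\sqrt m)$. Lemma~\ref{lem:upper} with
$\beta=0$ then gives risk $O(m^{-3/d}+m/n)$, which is $O(n^{-3/(d+3)})$ for
$m\asymp n^{d/(d+3)}$. \qed

\end{document}
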